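\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\wrap}{\operatorname{wrap}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Scaling Proof of Local Convergence for Graph-Proximal Control of Rigid Formations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planar robot team can regulate its shape, centroid, and orientation with a single absolute-position anchor. Choopojcharoen, Selim, Anjum, and Fidan proved a local convergence theorem for a sampled scheme of this kind with exactly solved proximal steps. It assumes that the graph is connected, the edge penalties dominate the driving signals, the anchor avoids the centroid, the shape step is small enough, and the trajectory stays where the distance potential is gradient dominated and has Lipschitz gradient. The estimates then become exact after finitely many samples, and the tracking errors decay exponentially if the orientation error at that time is below $\pi/2$. We give a simpler, self-contained proof. Comparing a proximal minimizer with its own multiples yields one inequality, which handles all three estimators and the orientation step without subdifferentials or proximal-operator theory. The same argument removes one of the three penalty conditions and replaces $\pi/2$ by $\pi$.
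\end{abstract}

\begin{IEEEkeywords}
Formation control, dynamic average consensus, proximal methods, finite-step convergence.
\end{IEEEkeywords}

\section{Introduction}
Robots that carry a common load must keep their shape while the team follows a prescribed position and orientation. Gradient laws on inter-agent distances stabilize the shape of a rigid formation \cite{Anderson,Krick}. Position and orientation, however, are properties of the whole team and have to be estimated. Nonsmooth edge couplings suit this task: they track moving averages exactly in continuous time \cite{Chen} and act as exact penalties for consensus \cite{BenAmeur}.

Choopojcharoen, Selim, Anjum, and Fidan \cite{Source} combine three graph-proximal estimators with a centroid step, an orientation step, and a shape step. Their main result \cite[Thm.~2]{Source} gives finite-step reconstruction followed by exponential tracking, under local hypotheses along the trajectory. Theirs is the only proof known to us. It treats the estimators through a sharpness inequality, subdifferential optimality conditions, firm nonexpansiveness, and a lower bound on subgradients. The orientation step receives a separate analysis through an implicit equation.

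We replace all of this by one observation: shrinking a minimizer toward the origin cannot lower its cost. The mechanism is not new. Testing against the solution and applying a Poincar\'e inequality is the classical route to finite extinction of total-variation flow \cite{Andreu}, \cite[Sec.~6]{Bungert}, and our lemma is a one-step version of that computation. Finite termination of proximal iterations at sharp minima is also classical \cite{Ferris,BurkeFerris}, and it has a counterpart in implicit sliding-mode control \cite{Huber}. The closest quantitative result is \cite[Sec.~4]{Patrascu}, where the distance to the sharp minimizers of a fixed convex function drops by a constant per step, up to the inner-solve error. The form used here also covers the changing objectives of the estimators and the nonconvex orientation cost. None of these results is invoked in the proof.

The contributions are:
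\begin{itemize}
\item \emph{One inequality for four proximal steps}: a derivative in one variable and the Cauchy--Schwarz inequality give settling of the three estimators, invariance after settling, and orientation contraction from any error below $\pi$.
\item \emph{A cascade in place of a hypothesis}: the centered-coordinate error is forced only by changes in the centroid-estimation error. This forcing stops, so the third exact-penalty condition of \cite{Source} is unnecessary.
\item \emph{Shape descent from the samples alone}: because the distance potential is quartic, the descent estimate needs no information about the segment between two samples.
\end{itemize}
The algorithm, including the rotation that decouples shape from orientation, and the centroid calculation are those of \cite{Source}. The passage from descent to a linear rate is Polyak's \cite{Polyak}.

Sections~\ref{sec:problem}--\ref{sec:algorithm} give the model, the scaling inequality, and the algorithm. Section~\ref{sec:analysis} proves convergence, and Section~\ref{sec:conclusion} concludes.

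\section{Problem Formulation}\label{sec:problem}
\subsection{Notation}
For a stacked vector $x=(x_1,\ldots,x_N)$ with blocks in $\R^m$, let $\bar x=\frac1N\sum_ix_i$ and $(\Pi x)_i=x_i-\bar x$. The norm $\norm\cdot$ is Euclidean, and $\norm y_{2,1}\ge\norm y$ is the sum of the norms of the blocks of $y$. We write $t_+=\max\{t,0\}$, $\delta_{ij}$ for the Kronecker symbol, and $R(\theta)$ for the planar rotation by $\theta$. The direction of $v\in\R^2$ is $\arg v$, with an arbitrary value at $v=0$, and $\wrap$ reduces an angle to $(-\pi,\pi]$.

\subsection{Sampled model}
The controlled points $z_i\in\R^2$ of $N\ge3$ robots evolve with sampling period $T>0$ according to
\[
 z_i[k+1]=z_i[k]+\Delta z_i[k].
\]
This is the model for which \cite[Thm.~2]{Source} is stated. Agent $N$ is the anchor. The centroid, centered coordinates, and anchor vector are
\[
 c=\bar z,\qquad \xi=\Pi z,\qquad r=\xi_N,
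\]
and the formation orientation is $q_F=r/\norm r$.

\subsection{Graphs and tracking errors}
\begin{assumption}[Communication]\label{ass:graph}
The communication graph is undirected and connected. Each agent knows the reference, its own increment, and its displacements from its neighbors in a common orientation. The anchor also knows its own position.
\end{assumption}

Orient the communication edges arbitrarily and let $Dx$ stack the differences $x_i-x_j$ over them. Let $L$ be the graph Laplacian and $\lambda>0$ its second-smallest eigenvalue, so that
\begin{equation}\label{eq:gap}
 \norm{Dx}_{2,1}\ge\norm{Dx}\ge\sqrt\lambda\,\norm x
 \quad\text{if }\bar x=0.
\end{equation}
For each distance-constrained pair, with desired distance $d_{ij}>0$, put $e_{ij}=\frac12(\norm{z_i-z_j}^2-d_{ij}^2)$. Let $V_f=\frac12\norm e^2$ and $g[k]=\nabla V_f(z[k])$. The potential $V_f$ is invariant under rigid motions of the plane. In particular, $\bar g[k]=0$ and $g[k]=\nabla V_f(\xi[k])$.

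Given references $c^*[k]$ and $\theta^*[k]$, the goal is to drive $c-c^*$, $\phi=\wrap(\arg r-\theta^*)$, and $e$ to zero.

\section{Optimization Structure}\label{sec:structure}
\subsection{Scaling a minimizer}
\begin{lemma}[Scaling inequality]\label{lem:scale}
Let $u$ minimize $\frac1{2T}\norm{v-w}^2+\Psi(v)$ over a set that contains the segment from $0$ to $u$. Suppose that, for some $a,b\ge0$,
\[
 \tfrac{d}{dt}\Psi(tu)\big|_{t=1}\ge a\norm u^2+b\norm u .
\]
Then $(1+Ta)\norm u\le(\norm w-Tb)_+$.
\end{lemma}

\begin{proof}
Assume $u\ne0$. The cost of $tu$, $0\le t\le1$, is least at $t=1$, so its derivative there is nonpositive. Hence
\[
 (1+Ta)\norm u^2+Tb\norm u\le\langle u,w\rangle\le\norm u\norm w .
\]
Divide by $\norm u$.
\end{proof}

\subsection{The graph penalty}
For $\alpha\ge0$ and $\beta>0$, let $G(y)=\frac\alpha2\norm y^2+\beta\norm y_{2,1}$.

\begin{corollary}[One graph-proximal step]\label{cor:graph}
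If $\bar w=0$ and $u$ minimizes $\frac1{2T}\norm{v-w}^2+G(Dv)$, then $\bar u=0$ and
\[
 (1+T\alpha\lambda)\norm u\le(\norm w-T\beta\sqrt\lambda)_+ .
\]
\end{corollary}

\begin{proof}
Replacing $u$ by $\Pi u$ keeps $Du$ and lowers $\norm{u-w}^2$ by $N\norm{\bar u}^2$, so $\bar u=0$. The derivative of $G(tDu)$ at $t=1$ is $\alpha\norm{Du}^2+\beta\norm{Du}_{2,1}$. By \eqref{eq:gap}, Lemma~\ref{lem:scale} applies with $a=\alpha\lambda$ and $b=\beta\sqrt\lambda$.
\end{proof}

\section{Distributed Discrete-Time Algorithm}\label{sec:algorithm}
We restate the exact-proximal algorithm of \cite[Secs.~IV-A--IV-E]{Source}. All subproblems are solved exactly, and the increments are applied without saturation.

\subsection{Reconstruction}
The stacked estimates $\hat c$, $\hat r$, and $\hat\xi$ are updated in this order. For $s\in\{c,r,\xi\}$,
\begin{multline}\label{eq:estimator}
 \hat s[k+1]=\argmin_x\ \tfrac1{2T}\norm{x-\hat s[k]-Tf^s[k]}^2\\
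 +G_s(Dx-d^s[k+1]),
\end{multline}
where $G_s$ is the penalty $G$ with gains $\alpha_s\ge0$ and $\beta_s>0$. The offsets are $d^c=d^r=0$ and $d^\xi=Dz$. The driving signals are
\begin{align*}
 Tf_i^c[k]&=\Delta z_i[k],\\
 Tf_i^r[k]&=(N\delta_{iN}-1)\Delta z_i[k],\\
 Tf_i^\xi[k]&=\Delta z_i[k]-(\hat c_i[k+1]-\hat c_i[k]).
\end{align*}
Agent $i$ estimates the orientation by $\hat q_i=\hat r_i/\norm{\hat r_i}$ when $\hat r_i\ne0$.

\subsection{Initialization}
Let $h\in\R^N$ be the zero-mean solution of $(Lh)_i=\frac1N-\delta_{iN}$, and let $\ell_i=\sum_jL_{ij}z_j[0]$. The initial estimates are
\begin{gather*}
 \hat c_i[0]=Nh_i\ell_i+N\delta_{iN}z_N[0],\\
 \hat r_i[0]=-Nh_i\ell_i,\qquad \hat\xi_i[0]=0 .
\end{gather*}
Symmetry of $L$ gives $\sum_ih_i\ell_i=c[0]-z_N[0]$. The three initial averages are therefore $c[0]$, $r[0]$, and $0$.

\subsection{Control law}
Fix gains $k_c,k_q,k_f>0$ and let $\rho_c=1/(1+Tk_c)$. Quantities without a time index refer to sample $k$. Agent $i$ forms $\hat\phi_i=\wrap(\arg\hat r_i-\theta^*)$ and
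\begin{align}
 c_i^d&=c^*[k+1]+\rho_c(\hat c_i-c^*),\label{eq:cd}\\
 \phi_i^+&\in\argmin_{\varphi\in(-\pi,\pi]}
 \tfrac1{2T}(\varphi-\hat\phi_i)^2+k_q(1-\cos\varphi),\label{eq:phiplus}\\
 y_i&=\hat\xi_i-Tk_fg_i.\nonumber
\end{align}
The minimum in \eqref{eq:phiplus} is attained because the cost has negative derivative at $-\pi$.

The anchor computes $\chi=\wrap(\arg\hat r_N-\arg y_N)$. The network shares this angle by minimizing $\norm{Dx}^2$ over $x\in\R^N$ with $x_N=\chi$; on a connected graph the solution is $x_i=\chi$ for all $i$. The increment is then given by
\begin{align}
 \vartheta_i&=\chi+\theta^*[k+1]-\theta^*+\phi_i^+-\hat\phi_i,\label{eq:angle}\\
 \Delta z_i&=c_i^d-\hat c_i+R(\vartheta_i)y_i-\hat\xi_i.\label{eq:control}
\end{align}

\section{Convergence Analysis}\label{sec:analysis}
We first show that the estimates become exact and then treat the centroid, orientation, and shape in turn. The following assumptions are implied by the hypotheses of \cite[Thm.~2]{Source}. As in that theorem, they are conditions along the trajectory.

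\begin{assumption}[Exact penalties]\label{ass:penalty}
For $s\in\{c,r\}$, there is $M_s<\beta_s\sqrt\lambda$ such that $\norm{\Pi f^s[k]}\le M_s$ for all $k$.
\end{assumption}

\begin{assumption}[Local regime]\label{ass:local}
For all $k$, $r[k]\ne0$ and $z[k]\in\mathcal U$. Here $\mathcal U$ is an open set on which $\nabla V_f$ is $L_f$-Lipschitz and $\norm{\nabla V_f}^2\ge2\mu_fV_f$ for some $\mu_f>0$. The shape step satisfies $0<Tk_f<2/L_f$.
\end{assumption}

\subsection{Finite-step reconstruction}\label{sec:settle}
Define the errors $\eta_i^c=\hat c_i-c$, $\eta_i^r=\hat r_i-r$, and $\eta_i^\xi=\hat\xi_i-\xi_i$. In each case the true values have edge differences $d^s$. Subtracting the true values at sample $k+1$ from the variable in \eqref{eq:estimator} shows that $\eta^s[k+1]$ minimizes $\frac1{2T}\norm{v-w^s}^2+G_s(Dv)$, where
\begin{align}
 w^s&=\eta^s[k]+T\,\Pi f^s[k],\qquad s\in\{c,r\},\label{eq:w-cr}\\
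 w^\xi&=\eta^\xi[k]+\eta^c[k]-\eta^c[k+1].\label{eq:w-xi}
\end{align}
Indeed, $c$ and $r$ change by $T\bar f^c$ and $T\bar f^r$ in one sample, and $\xi_i$ changes by $\Delta z_i-(c[k+1]-c[k])$.

The errors have zero average at $k=0$, so Corollary~\ref{cor:graph} applies inductively at every sample. For $s\in\{c,r\}$ and $\mu_s=\beta_s\sqrt\lambda-M_s>0$, it gives
\begin{equation}\label{eq:drop}
 \norm{\eta^s[k+1]}\le(\norm{\eta^s[k]}-T\mu_s)_+ .
\end{equation}
Thus $\eta^s[k]=0$ for all $k\ge\norm{\eta^s[0]}/(T\mu_s)$. Once $\eta^c$ has vanished, \eqref{eq:w-xi} reads $w^\xi=\eta^\xi[k]$, and \eqref{eq:drop} holds for $s=\xi$ with $\mu_\xi=\beta_\xi\sqrt\lambda$. Hence there is a finite $K$ such that, for all $i$ and all $k\ge K$,
\begin{equation}\label{eq:exact}
 \hat c_i=c,\qquad \hat r_i=r,\qquad \hat q_i=q_F,\qquad \hat\xi_i=\xi_i .
\end{equation}

\subsection{Centroid}\label{sec:centroid}
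Fix any $K$ with this property, and let $k\ge K$. All agents now compute the same $c^d$, $\phi^+$, and $\vartheta$, so \eqref{eq:control} becomes
\begin{equation}\label{eq:loop}
 z_i[k+1]=c^d+R(\vartheta)y_i,\qquad y=\xi-Tk_fg .
\end{equation}
Since $\bar y=0$, averaging gives $c[k+1]=c^d$. By \eqref{eq:cd},
\begin{equation}\label{eq:c-rate}
 c[k+1]-c^*[k+1]=\rho_c\,(c[k]-c^*[k]).
\end{equation}

\subsection{Orientation}
Equation \eqref{eq:loop} also gives $r[k+1]=R(\vartheta)y_N$, so $y_N\ne0$. By \eqref{eq:angle} and the definition of $\chi$,
\[
 \arg r[k+1]\equiv\arg y_N+\vartheta\equiv\theta^*[k+1]+\phi^+\pmod{2\pi}.
\]
Therefore $\phi[k+1]=\phi^+$. Apply Lemma~\ref{lem:scale} to \eqref{eq:phiplus} with $w=\phi[k]$ and $u=\phi[k+1]$. The derivative in the lemma is $k_qu\sin u\ge0$, so the choice $a=b=0$ shows that $\abs{\phi[k]}$ is nonincreasing for $k\ge K$.

Suppose $\phi_0:=\abs{\phi[K]}<\pi$, and put $\sigma=\sin\phi_0/\phi_0>0$, with $\sigma=1$ if $\phi_0=0$. Concavity of the sine on $[0,\pi]$ gives $u\sin u\ge\sigma u^2$ for $\abs u\le\phi_0$. We may thus take $a=k_q\sigma$ and obtain
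\begin{equation}\label{eq:q-rate}
 \abs{\phi[k+1]}\le\rho_q\abs{\phi[k]},\qquad
 \rho_q=\frac1{1+Tk_q\sigma}.
\end{equation}

\subsection{Shape}\label{sec:shape}
Let $v=-Tk_fg$ and $\psi(t)=V_f(\xi+tv)$. By \eqref{eq:loop}, the endpoints $\xi$ and $\xi+v$ are rigid copies of $z[k]$ and $z[k+1]$, which lie in $\mathcal U$. Rigid motions preserve $V_f$ and the operator norm of its Hessian. Hence $\psi(0)=V_f[k]$, $\psi(1)=V_f[k+1]$, and $\psi''\le L_f\norm v^2$ at $t=0$ and $t=1$.

As a sum of squares of polynomials of degree at most two, $\psi$ has degree at most four and a nonnegative coefficient of $t^4$. So $\psi''$ is convex, and the bound on it holds throughout $[0,1]$. Since $\psi'(0)=-Tk_f\norm g^2$, Taylor's formula and Assumption~\ref{ass:local} give
\begin{align}
 V_f[k+1]&\le V_f[k]-Tk_f\bigl(1-\tfrac12Tk_fL_f\bigr)\norm g^2\nonumber\\
 &\le\rho_fV_f[k],\label{eq:f-rate}
\end{align}
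where $\rho_f=\bigl(1-Tk_f\mu_f(2-Tk_fL_f)\bigr)_+$.

\begin{theorem}[Local convergence]\label{thm:main}
Under Assumptions~\ref{ass:graph}--\ref{ass:local}, the algorithm of Section~\ref{sec:algorithm} satisfies \eqref{eq:exact} from some finite sample $K$ onward. For every such $K$ with $\abs{\phi[K]}<\pi$ and every $n\ge0$,
\begin{align*}
 \norm{c[K+n]-c^*[K+n]}&=\rho_c^n\,\norm{c[K]-c^*[K]},\\
 \abs{\phi[K+n]}&\le\rho_q^n\,\abs{\phi[K]},\\
 \norm{e[K+n]}^2&\le\rho_f^n\,\norm{e[K]}^2,
\end{align*}
with $\rho_c,\rho_q,\rho_f\in[0,1)$.
\end{theorem}

\begin{proof}
Section~\ref{sec:settle} provides $K$. Iterate \eqref{eq:c-rate}, \eqref{eq:q-rate}, and \eqref{eq:f-rate}.
\end{proof}

\begin{remark}[Relation to the original statement]
Theorem~\ref{thm:main} contains \cite[Thm.~2]{Source}. That theorem additionally assumes $\inf_k\norm{r[k]}>0$, $\phi_0<\pi/2$, and an exact-penalty bound on the forcing in \eqref{eq:w-xi}. It also assumes infinitesimal rigidity, which accounts for gradient dominance near the target but is not otherwise used.

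Nothing is lost in the constants. The centroid and shape rates are those of \cite{Source}, and $\rho_q\le1/(1+Tk_q\cos\phi_0)$ for $\phi_0<\pi/2$. If the third penalty condition is imposed, \eqref{eq:drop} holds from $k=0$ for all three estimators, each with its own margin $\mu_s$. Each then settles within $\lceil x\rceil$ samples, where $x=\norm{\eta^s[0]}/(T\mu_s)$. The bound in \cite[Lemma~1]{Source} is $\lceil x^2\rceil$.
\end{remark}

\begin{remark}[The segment between samples]
The usual descent lemma, quoted in \cite{Source}, requires the Lipschitz bound along the whole shape step. If that is assumed, the bound on $\psi''$ is immediate and $\mathcal U$ need not be open. One cannot in general obtain it by taking $\mathcal U$ convex. Midway between a configuration and its half-turn all robots coincide, so $\nabla V_f=0$ and $V_f>0$, and gradient dominance fails. Convexity of $\psi''$ removes the need for any such assumption.
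\end{remark}

\subsection{Finitely many inner iterations}
Corollary~\ref{cor:graph} also yields the inexact tracking result \cite[Thm.~1]{Source}, which is not needed above. Consider a tracker $x[k]$ with predictor $p=x[k]+Tf[k]$, and let $x^\star$ minimize $\frac1{2T}\norm{x-p}^2+G(Dx)$. The primal--dual method \cite{ChambollePock}, as analyzed in \cite{Source}, starts from $x=p$. It returns $x[k+1]$ after finitely many updates
\begin{equation}\label{eq:pdhg}
 x\leftarrow\frac{x-\tau D^{\mathsf T}\nu+(\tau/T)p}{1+\tau/T},
\end{equation}
where $\tau>0$ and $\nu$ is the current dual variable.

\begin{corollary}[Inexact tracking]
Suppose $\alpha>0$ and that, at every sample, $\norm{\Pi f[k]}\le M<\beta\sqrt\lambda$ and $\norm{x[k+1]-x^\star}\le\varepsilon_k$. Put $\eta=\Pi x$ and $\kappa=1/(1+T\alpha\lambda)$. Then $\bar x[k+1]=\bar x[k]+T\bar f[k]$ and
\begin{equation}\label{eq:convolution}
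 \norm{\eta[k]}\le\kappa^k\norm{\eta[0]}+\sum_{j<k}\kappa^{k-1-j}\varepsilon_j .
\end{equation}
In particular, $\limsup\norm{\eta[k]}\le(1-\kappa)^{-1}\limsup\varepsilon_k$. If $\varepsilon_k\to0$, then $\norm{\eta[k+1]}\le\varepsilon_k$ for all large $k$, so $\eta$ inherits any geometric rate of $\varepsilon_k$.
\end{corollary}

\begin{proof}
The vector $D^{\mathsf T}\nu$ has zero average, so \eqref{eq:pdhg} keeps the average equal to $\bar p$. Subtract $\bar p$ from every block and apply Corollary~\ref{cor:graph} with $w=\Pi p$. With $\mu=\beta\sqrt\lambda-M$, the triangle inequality gives
\[
 \norm{\eta[k+1]}\le\kappa(\norm{\eta[k]}-T\mu)_++\varepsilon_k .
\]
Dropping $T\mu$ and iterating proves \eqref{eq:convolution}, and the limit bound follows. If $\varepsilon_k\to0$, then eventually $\norm{\eta[k]}\le T\mu$, and the first term on the right vanishes.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
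The local convergence theorem of \cite{Source} follows from the spectral gap of the graph and calculus along line segments. Scaling the minimizer handles the three estimators and the orientation, averaging handles the centroid, and Taylor's formula handles the shape. As in the original theorem, the bounds on the driving signals and the confinement of the trajectory are hypotheses. Deriving them from the initial data is a separate question that we have not addressed.

\end{document}
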